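\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Estimating eddy diffusivities by subsampling:\\ a short proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean square error of the subsampled quadratic variation, used as an estimator of the eddy diffusivity of a periodic incompressible flow, is considered. We give a short proof of the bound obtained by Cotter and Pavliotis for small molecular diffusivity. Each squared martingale increment is centred at its conditional mean, which reduces the problem to a single sampling interval. The proof has explicit constants, removes two of the five terms in the bound, and also covers noisy observations and the rescaled problem. One further estimate removes a third term, and the resulting conditions on the sampling are necessary and sufficient for a shear flow.
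\end{abstract}

\section{Introduction}
\label{sec:intro}

A coarse grained model describes a system only above certain length and time scales, while measurements of the system contain the smaller scales too. To fit the model one must therefore decide how finely to sample the data. Passive tracer transport is a setting in which this question has a quantitative answer.

The position of a tracer in a periodic, incompressible, mean zero velocity field $v$ solves
\begin{equation}\label{e:sde}
dx = v(x)\,dt+\sqrt{2\kappa}\,dW,
\end{equation}
where $\kappa>0$ is the molecular diffusivity and $W$ is a standard Brownian motion in $\R^d$. Over long times the component $x^\xi=x\cdot\xi$ along a vector $\xi$ behaves like a Brownian motion with variance $2\cK^\xi t$. The {\bf eddy diffusivity} $\cK^\xi$ is determined by the solution $\chi$ of a cell problem \cite{BLP78,PS08}. From observations $x_n^\xi=x^\xi(n\delta)$ it is estimated by the {\bf quadratic variation}
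\begin{equation}\label{e:qv}
\cK^\xi_{N,\delta}=\frac{1}{2N\delta}\sum_{n=0}^{N-1}D_n^2,
\qquad D_n=x^\xi_{n+1}-x^\xi_n .
\end{equation}

The need to subsample multiscale data was analysed in \cite{PS07}, and other estimators of homogenized diffusion coefficients have since been proposed \cite{MP18,GZ21}. The regime $\kappa\ll1$ for \eqref{e:sde} was studied by Cotter and Pavliotis \cite{CP09}.\footnote{Statement numbers, and our comments on \cite{CP09}, refer to the arXiv version.} Their main result, Theorem~3.1, assumes that $\|\chi\|_{L^4}\sim\|\nabla\chi\|_{L^4}\sim\kappa^\alpha$ with $\alpha\in[-1,0]$, where $\sim$ denotes two-sided bounds up to constants. It states that
\begin{multline}\label{e:cp}
\E|\cK^\xi_{N,\delta}-\cK^\xi|^2\le C\Big(\frac1N\kappa^{4\alpha+2}
+\kappa^{4\alpha+1}\delta^{-1}+\kappa^{4\alpha}\delta^{-2}\\
+\kappa^{4\alpha+\frac32}\delta^{-\frac12}+\kappa^{4\alpha+\frac12}\delta^{-\frac32}\Big).
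\end{multline}
Their proof, the only one known to us, writes $D_n$ as a martingale increment $M_n$ plus a remainder. It estimates the bias, expands $|\cK^\xi_{N,\delta}|^2$ into six double sums, bounds five of them, and cancels the remaining one against $|\cK^\xi|^2$. The cancellation treats the variables $M_n^2$ as uncorrelated, which in general they are not (Remark~\ref{r:gap}). A second calculation of the same kind deals with the rescaled problem.

A closely related estimator is known in the simulation literature as the method of {\bf batch means}. For a fixed process with good mixing, its mean square error is of order $N^{-1}+\delta^{-2}$ \cite{SS95,CGM97,FJ10}. The device on which we rely, centring a square at its conditional mean and treating that mean by a second Poisson equation, appears in this literature. See the proof of Lemma~2.1 in \cite{CBK19}, and the proof of Theorem~1 in \cite{MNS25}, which builds on \cite{AC14}. The first of these papers proves a limit theorem for a fixed reversible chain. The second gives bounds in terms of a supremum norm and a mixing time, rather than norms of $\chi$. Neither contains \eqref{e:cp}. The bias and variance of a single squared displacement have been studied for Langevin dynamics with small friction in \cite{PSV22}.

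In this paper we keep the classical splitting of $D_n$ and apply the centring to $M_n^2$. The error becomes an average of orthogonal variables plus an average of variables that are individually small, and \eqref{e:cp} follows from Pythagoras' theorem and the triangle inequality. No bias estimate, double sum or cancellation is needed. Apart from H\"older's inequality, the tools are It\^o's formula and the energy estimate for the Poisson equation on the torus, both of which are already used in \cite{CP09}.

The complete proof is in Section~\ref{sec:small}, together with its extension to noisy data. The later sections are supplements. Section~\ref{sec:resc} deduces the result for the rescaled problem, Section~\ref{sec:sharp} sharpens the bound and tests it on a shear flow, and Section~\ref{sec:concl} contains our conclusions.

\section{The Quadratic Variation for Small $\kappa$}
\label{sec:small}

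We work in the setting of \cite{CP09}. The field $v$ is smooth, divergence-free and of mean zero on $\T^d=\R^d/\mathbb{Z}^d$. The process $z=x \bmod \mathbb{Z}^d$ is stationary, that is, $z(0)$ is uniformly distributed and independent of $W$.\footnote{Zero mean and stationarity are stated in Theorem~2.1 of \cite{CP09} and remain in force in the proof of Theorem~3.1 there. The first is needed to solve the cell problem, and the second is used to compute the moments of the increments.} We write $\|\cdot\|_p$ for the $L^p$ norm both of random variables and of functions on $\T^d$, so that $\|g(z(t))\|_p=\|g\|_p$. Let $\cF_t$ be the filtration generated by $x(0)$ and $W$, and put $\E_n=\E(\,\cdot\,|\cF_{n\delta})$ and $z_n=z(n\delta)$.

The generator of $z$ is $\cL=v\cdot\nabla+\kappa\Delta$. By the Fredholm alternative, for each smooth $g$ of mean zero the equation $-\cL u=g$ has a unique smooth solution of mean zero. Multiply this equation by $u$ and integrate. The advection term vanishes, and Poincar\'e's inequality gives $4\pi^2\kappa\|u\|_2^2\le\kappa\|\nabla u\|_2^2=\int gu\,dz$. Hence
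\begin{equation}\label{e:energy}
\|u\|_2\le\frac{\|g\|_2}{4\pi^2\kappa}.
\end{equation}
Fix $\xi\in\R^d$ and let $\chi$ be the mean zero solution of the cell problem $-\cL\chi=v\cdot\xi$. The eddy diffusivity is
\[
\cK^\xi=\int_{\T^d}f\,dz,\qquad f=\kappa|\xi+\nabla\chi|^2 .
\]
The flow will enter our estimates only through the number
\[
A=\max\big(\|\chi\|_4,\ \|\xi+\nabla\chi\|_4\big).
\]
Note that $\|f-\cK^\xi\|_2\le\|f\|_2\le\kappa A^2$.

\subsection{The Error Estimate}

\begin{theorem}\label{t:main}
In the above setting, for all $\kappa,\delta>0$ and $N\ge1$,
\begin{equation}\label{e:main}
\|\cK^\xi_{N,\delta}-\cK^\xi\|_2\le
A^2\Big(\frac{3\kappa}{\sqrt N}+5\sqrt{\frac{\kappa}{\delta}}+\frac{3}{\delta}\Big).
\end{equation}
Suppose in addition that $\|\chi\|_4+\|\nabla\chi\|_4=O(\kappa^\alpha)$ as $\kappa\to0$, with $\alpha\le0$. Then, for small $\kappa$ and with $C$ independent of $\kappa,\delta,N$,
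\begin{equation}\label{e:three}
\E|\cK^\xi_{N,\delta}-\cK^\xi|^2\le
C\Big(\frac1N\kappa^{4\alpha+2}+\kappa^{4\alpha+1}\delta^{-1}+\kappa^{4\alpha}\delta^{-2}\Big).
\end{equation}
This tends to zero with $\kappa$ when $N\sim\kappa^\zeta$ and $\delta\sim\kappa^\gamma$, where $\zeta<4\alpha+2$ and $\gamma<\min(4\alpha+1,2\alpha)$.
\end{theorem}

\begin{remark}
The right hand side of \eqref{e:three} consists of the first three terms of \eqref{e:cp}, and only the upper bounds on $\chi$ are assumed. Our range of $\gamma$ contains the range $\gamma<\min(4\alpha+1,2\alpha,8\alpha+1,\frac{8\alpha+1}{3})$ of \cite{CP09}.
\end{remark}

\begin{remark}
The condition on $N$ is printed in \cite{CP09} as $\zeta>4\alpha+2$. This is a misprint, since the first term of \eqref{e:cp} is of order $\kappa^{4\alpha+2-\zeta}$. Proposition~\ref{p:shear} confirms that the inequality must be reversed.
\end{remark}

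The proof rests on three bounds for a single sampling interval.

\begin{lemma}\label{l:one}
We have $D_n=M_n+R_n$, where $M_n$ is $\cF_{(n+1)\delta}$-measurable and
\[
\|R_n\|_4\le2A,\qquad
\|M_n\|_4^2\le6\kappa\delta A^2,\qquad
\|\E_nM_n^2-2\delta\cK^\xi\|_2\le A^2 .
\]
\end{lemma}

\begin{proof}
The function $\xi\cdot x+\chi(x)$ is annihilated by $\cL$. By It\^o's formula, its increments along the trajectory are those of the martingale
\[
M(t)=\sqrt{2\kappa}\int_0^t\big(\xi+\nabla\chi(z(s))\big)\cdot dW(s),
\qquad d\langle M\rangle=2f(z)\,dt .
\]
So we take $M_n=M((n+1)\delta)-M(n\delta)$ and $R_n=\chi(z_n)-\chi(z_{n+1})$. The first bound is the triangle inequality.

Next fix $s$ and let $m(t)=\E(M(t)-M(s))^4$ for $t\ge s$. Since $f$ is bounded, $M$ has moments of all orders, and It\^o's formula and Cauchy--Schwarz give
\[
m'(t)=12\,\E\big[(M(t)-M(s))^2f(z(t))\big]\le12\kappa A^2\sqrt{m(t)} .
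\]
Thus $(\sqrt{m+\eta}\,)'\le6\kappa A^2$ for every $\eta>0$. Integrating and letting $\eta\to0$ we get
\begin{equation}\label{e:four}
\|M(t)-M(s)\|_4^2\le6\kappa A^2(t-s),
\end{equation}
which contains the second bound.

Finally let $\phi$ be the mean zero solution of $-\cL\phi=f-\cK^\xi$. The It\^o isometry, followed by It\^o's formula for $\phi$, gives
\[
\E_nM_n^2-2\delta\cK^\xi
=2\,\E_n\int_{n\delta}^{(n+1)\delta}\big(f(z(t))-\cK^\xi\big)\,dt
=2\,\E_n\big[\phi(z_n)-\phi(z_{n+1})\big].
\]
The $L^2$ norm of this is at most $4\|\phi\|_2$, and $4\|\phi\|_2\le A^2/\pi^2$ by \eqref{e:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $D_n^2-2\delta\cK^\xi=U_n+V_n$, where
\[
U_n=M_n^2-\E_nM_n^2,\qquad
V_n=\big(\E_nM_n^2-2\delta\cK^\xi\big)+R_n(2M_n+R_n).
\]
The $U_n$ are martingale differences, so they are orthogonal in $L^2$. Since $\E_n$ is an orthogonal projection, $\|U_n\|_2\le\|M_n^2\|_2\le6\kappa\delta A^2$. By H\"older's inequality,
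\[
\|V_n\|_2\le A^2+2A\big(2\sqrt{6\kappa\delta}\,A+2A\big)\le\big(5+10\sqrt{\kappa\delta}\,\big)A^2 .
\]
Sum the $U_n$ by Pythagoras' theorem and the $V_n$ by the triangle inequality:
\[
2N\delta\,\|\cK^\xi_{N,\delta}-\cK^\xi\|_2
\le 6\sqrt N\,\kappa\delta A^2+N\big(5+10\sqrt{\kappa\delta}\,\big)A^2 .
\]
This proves \eqref{e:main}. Under the additional hypothesis $A=O(\kappa^\alpha)$, because $|\xi|\le|\xi|\kappa^\alpha$ for $\kappa\le1$. Squaring \eqref{e:main} then gives \eqref{e:three}. For the stated $N$ and $\delta$, each term of \eqref{e:three} is of the order of a positive power of $\kappa$.
\end{proof}

\begin{remark}\label{r:gap}
The third bound of Lemma~\ref{l:one} replaces the identity $\E(M_n^2M_\ell^2)=\E M_n^2\,\E M_\ell^2$, $n\ne\ell$, which is used in \cite{CP09} just before equation (2.12) and again in the proof of Theorem~3.1. That identity fails in general. As $\delta\to0$, the ratio $\E(M_0^2M_1^2)/(4\delta^2)$ tends to $\int f^2$, whereas $\E M_0^2\,\E M_1^2/(4\delta^2)=(\int f)^2$. The two agree only when $f$ is constant.
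\end{remark}

\subsection{Observation Error}

Suppose that we observe $x_n^\xi+\theta\eps_n$, where $\theta>0$ and the $\eps_n$ are independent $\mathcal N(0,1)$ variables. The noise leaves $M_n$ unchanged and adds $\theta(\eps_{n+1}-\eps_n)$ to $R_n$. The added term has $L^4$ norm $12^{1/4}\theta\le2\theta$, and the proof above uses nothing about $R_n$ except its $L^4$ norm. Therefore \eqref{e:main} holds for the noisy data with $A+\theta$ in place of $A$. For fixed $\theta$ we still have $A+\theta=O(\kappa^\alpha)$, so \eqref{e:three} and the conditions on $\zeta$ and $\gamma$ are unaffected.

\section{The Rescaled Problem}
\label{sec:resc}

Now let $\kappa$ be fixed, and let $\cK^{\xi,\eps}_{N,\delta}$ be the estimator \eqref{e:qv} computed from the path $\eps x(t/\eps^2)$. The next result contains Theorem~2.1 of \cite{CP09}, whose bound has the further terms $\eps^3\delta^{-3/2}$ and $\eps\delta^{-1/2}$.

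\begin{theorem}\label{t:resc}
In the setting of Section~\ref{sec:small} there is a constant $C=C(v,\kappa,\xi)$ such that
\[
\E|\cK^{\xi,\eps}_{N,\delta}-\cK^\xi|^2\le C\big(N^{-1}+\eps^2\delta^{-1}+\eps^4\delta^{-2}\big).
\]
The error thus vanishes as $\eps\to0$ if $\delta=\eps^\beta$ with $0<\beta<2$ and $N\to\infty$, for instance with $N\delta$ fixed.
\end{theorem}

\begin{proof}
By definition $\cK^{\xi,\eps}_{N,\delta}=\cK^\xi_{N,\delta/\eps^2}$. Apply \eqref{e:main}.
\end{proof}

\begin{remark}
Theorem~\ref{t:resc} holds for every initial law. Without stationarity, the proof of Lemma~\ref{l:one} gives its three bounds with right hand sides $2\|\chi\|_\infty$, $6\delta\|f\|_\infty$ and $4\|\phi\|_\infty$, and these suffice when $\kappa$ is fixed.
\end{remark}

\section{Sharp Sampling Rates}
\label{sec:sharp}

Cotter and Pavliotis showed, by computing moments for a shear flow with computer algebra, that \eqref{e:cp} is not sharp. We now show that the middle term of \eqref{e:main} can be dropped for every flow, and that this accounts for the discrepancy.

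\subsection{An Improved Estimate}

\begin{theorem}\label{t:sharp}
In the setting of Section~\ref{sec:small}, for all $\kappa,\delta>0$ and $N\ge1$,
\[
\|\cK^\xi_{N,\delta}-\cK^\xi\|_2\le A^2\Big(\frac{6\kappa}{\sqrt N}+\frac8\delta\Big).
\]
If $A=O(\kappa^\alpha)$, $N\sim\kappa^\zeta$ and $\delta\sim\kappa^\gamma$, the error therefore vanishes as $\kappa\to0$ whenever $\zeta<4\alpha+2$ and $\gamma<2\alpha$.
\end{theorem}

We first extend the third bound of Lemma~\ref{l:one} from $M_n$ to $D_n$.

\begin{lemma}\label{l:two}
$\|\E_nD_n^2-2\delta\cK^\xi\|_2\le8A^2$.
\end{lemma}

\begin{proof}
By stationarity we may take $n=0$. Since $\E_0[M_0\chi(z_0)]=0$,
\[
\E_0D_0^2-2\delta\cK^\xi=\big(\E_0M_0^2-2\delta\cK^\xi\big)+\E_0R_0^2-2\,\E_0[M_0\chi(z_1)].
\]
The first two terms have $L^2$ norms at most $A^2$ and $4A^2$. It remains to show that $\|\E_0[M_0\chi(z_1)]\|_2\le\frac32A^2$.

Let $P_t=e^{t\cL}$ be the Markov semigroup of $z$. For smooth $g$ of mean zero,
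\[
\frac{d}{dt}\|P_tg\|_2^2=-2\kappa\|\nabla P_tg\|_2^2\le-8\pi^2\kappa\|P_tg\|_2^2 .
\]
So the operator $g\mapsto P_tg-\int g$ has norm at most $e^{-4\pi^2\kappa t}$ on $L^2$. On $L^\infty$ its norm is at most $2$. By the Riesz--Thorin theorem its norm on $L^4$ is at most the geometric mean of these two numbers, whence
\[
\|P_t\chi\|_4\le\sqrt2\,e^{-2\pi^2\kappa t}A .
\]
Cut $[0,\delta]$ at the times $t_j=\max(\delta-j/(12\kappa),0)$, $j\ge0$, and condition the $j$th piece on $\cF_{t_j}$:
\[
\E_0[M_0\chi(z_1)]=\sum_{j:\,t_j>0}
\E_0\Big[\big(M(t_j)-M(t_{j+1})\big)\,(P_{j/(12\kappa)}\chi)(z(t_j))\Big].
\]
The first factor has $L^4$ norm at most $A/\sqrt2$, by \eqref{e:four}. The second has $L^4$ norm at most $\sqrt2\,e^{-\pi^2j/6}A\le\sqrt2\,3^{-j}A$. The sum therefore has $L^2$ norm at most $A^2\sum_{j\ge0}3^{-j}=\frac32A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The variables $D_n^2-\E_nD_n^2$ are orthogonal and have equal norms. Lemma~\ref{l:two} and the triangle inequality give
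\begin{equation}\label{e:twosided}
\left|\,\|\cK^\xi_{N,\delta}-\cK^\xi\|_2-\frac{\|D_0^2-\E_0D_0^2\|_2}{2\delta\sqrt N}\right|\le\frac{4A^2}{\delta}.
\end{equation}
The result follows, because
\[
\|D_0^2-\E_0D_0^2\|_2\le\|D_0\|_4^2\le2\|M_0\|_4^2+2\|R_0\|_4^2\le(12\kappa\delta+8)A^2 .\qedhere
\]
\end{proof}

\subsection{The Shear Flow}

Let $d=2$, $v(x)=(0,\sin2\pi x^{(1)})$ and $\xi=(0,1)$, and put $\lambda=4\pi^2\kappa$. Then
\[
\chi=\lambda^{-1}\sin2\pi x^{(1)},\qquad \cK^\xi=\kappa+\frac1{2\lambda},\qquad\alpha=-1 .
\]
For this flow Theorem~3.1 of \cite{CP09} requires $\gamma<-7$, and Theorem~\ref{t:main} requires $\gamma<-3$. Theorem~\ref{t:sharp} gives the exponents found by explicit computation in \cite[Section~3.3]{CP09}, and these cannot be improved.

\begin{proposition}\label{p:shear}
For this flow, with $N\sim\kappa^\zeta$ and $\delta\sim\kappa^\gamma$, we have $\E|\cK^\xi_{N,\delta}-\cK^\xi|^2\to0$ as $\kappa\to0$ if and only if $\zeta<-2$ and $\gamma<-2$.
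\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{t:sharp}. Conversely, assume that the error tends to zero. The process $b(s)=x^{(1)}(s/\kappa)\bmod1$ is a stationary Brownian motion on the circle, with generator $\partial^2$, independent of $W^{(2)}$. We have
\[
D_0=\frac1\kappa\int_0^{\kappa\delta}\sin2\pi b(s)\,ds+\sqrt{2\kappa}\,W^{(2)}(\delta).
\]
The integrand has covariance $\frac12e^{-4\pi^2|s-s'|}$, so $\E D_0^2=2\kappa\delta+\int_0^\delta(\delta-t)e^{-\lambda t}\,dt$ and
\[
\cK^\xi-\E\cK^\xi_{N,\delta}=\frac{1-e^{-\lambda\delta}}{2\lambda^2\delta}
\ge\frac14\min\Big(\frac1\lambda,\frac1{\lambda^2\delta}\Big).
\]
This must tend to zero, so $\gamma<-2$. Consequently $A^2/\delta\to0$ and $\kappa\delta\to\infty$.

We now use the central limit theorem of \cite{Bha82}. It states that if $b$ is a stationary ergodic Markov process with $L^2$ generator $G$, and $g=-Gu$, then $S^{-1/2}\int_0^Sg(b(s))\,ds$ converges in law to $\mathcal N(0,2\langle g,u\rangle)$ as $S\to\infty$. Here $g=\sin2\pi b$ and $u=g/(4\pi^2)$, so the limiting variance is $1/(4\pi^2)$. Since $\kappa/\cK^\xi\to0$, the term in $W^{(2)}$ is negligible, and $D_0/\sqrt{2\delta\cK^\xi}$ converges in law to $\mathcal N(0,1)$. By Fatou's lemma,
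\[
\liminf_{\kappa\to0}\big\|D_0^2/(2\delta\cK^\xi)-1\big\|_2\ge\sqrt2 .
\]
Thus $\|D_0^2-2\delta\cK^\xi\|_2\ge2\delta\cK^\xi$ for small $\kappa$, and Lemma~\ref{l:two} and \eqref{e:twosided} give
\[
\|\cK^\xi_{N,\delta}-\cK^\xi\|_2\ge\frac{\cK^\xi}{\sqrt N}-\frac{8A^2}{\delta}.
\]
Hence $\cK^\xi/\sqrt N\to0$, which means that $\zeta<-2$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The error bounds of Cotter and Pavliotis, for small $\kappa$ and for the rescaled problem, were derived from the single inequality \eqref{e:main}. Its proof consists of three estimates on one sampling interval and the orthogonality of martingale differences. Observation error is absorbed into the remainder of the martingale decomposition.

With one more estimate the mean square error is bounded by an absolute constant times $A^4(\kappa^2N^{-1}+\delta^{-2})$, and the shear flow shows that both terms are needed. We do not claim that this is optimal for every flow. The argument uses only the relaxation due to molecular diffusion, and a flow that mixes faster may allow a shorter sampling interval.

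\end{document}
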